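# The Augmented Lagrangian Value Function Reformulation for Generic Bilevel Problems with a Nonconvex Lower Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nie, Li and Wen reduce a constrained bilevel problem to a single level by comparing the lower-level objective with an augmented Lagrangian dual function. They assume a strongly convex lower level. We ask what their reformulation computes without convexity. In the worst case, its error does not vanish as the augmentation parameter $\gamma$ tends to zero. For generic smooth objectives, under the linear independence constraint qualification, we prove that the error is $\frac\gamma2\sum_j\pi_j\|\lambda_j-\lambda_0\|^2+o(\gamma)$. Here $\pi_j>0$, and the $\lambda_j$ are the multipliers of the lower-level solutions that tie at the bilevel optimum. The reformulation is exact for small $\gamma$ precisely when these multipliers agree, and a polynomial multiplier restores exactness otherwise. The main step is a regularity theorem valid in all dimensions: at every local solution of a generic bilevel problem, all lower-level solutions satisfy the second-order sufficient condition. This holds even though degenerate lower-level solutions elsewhere cannot be perturbed away.

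## 1 Introduction

We study bilevel optimization with a constrained lower level that need not be convex. For $x\in X\subset\mathbb R^m$, the lower-level problem is
$$v(x)=\min_{y\in Y}\ G(x,y)\quad\text{s.t.}\quad H_i(x,y)\le0,\quad i=1,\dots,p,\tag{1.1}$$
where $Y\subset\mathbb R^n$ is compact. Its feasible set is $\mathcal Y(x)$ and its set of global solutions is $S(x)$. The bilevel problem, in optimistic form, is
$$V=\min_{x\in X,\ y}\ F(x,y)\quad\text{s.t.}\quad y\in S(x).\tag{1.2}$$
Nonconvex lower levels arise in hyperparameter tuning for neural networks and in principal–agent models [11].

Value function methods replace the condition $y\in S(x)$ by an inequality. Those that dualize the constraints assume a convex lower level [5, 12, 16]. Those that allow nonconvexity typically assume an error bound that is uniform in $x$ [10, 14]. Nie, Li and Wen [12] use an *augmented* dual function and make its multiplier an upper-level variable. They mention that augmented duality suits nonconvex problems, but their equivalence theorems require strong convexity. We therefore ask:

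> Does the augmented Lagrangian reformulation still solve the bilevel problem when the lower level is nonconvex?

For a single nonconvex program with compact domain, augmented duality is exact if the solution is unique and satisfies the second-order sufficient condition [13]. This condition is generic [15]. The argument does not extend to (1.2). Ties and singularities occur stably in a family indexed by $x$, and the upper level is free to choose an exceptional $x$. Mirrlees [11] showed that the optimum can lie at a tie. He also bounded the generic number of tied solutions and attached a multiplier to each tie.

Jongen and Shikhman [7] classified the generic bilevel feasible sets for $m=1$, and Ke, Yao, Ye and Zhang [8] proved generic partial calmness of a combined program in the same case. For large $m$ and $n$, no classification of the singularities is available. It is suggested in [7], with examples, that the upper-level objective should be used to avoid them. Allende and Still [1] treat all dimensions for the KKT relaxation, which omits global optimality. Genericity theorems for semi-infinite programs [4] do not apply directly, because the constraint $G(x,w)-G(x,y)\ge0$ vanishes identically at $w=y$. See [6] for a recent study of lower-level regularity assumptions.

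### 1.1 Main contribution

1. We prove that, for generic $F$ and $G$, every local solution of (1.2) is regular (Theorem 3.1). In particular, all lower-level solutions at that point satisfy the second-order sufficient condition. To our knowledge, this is the first such result for arbitrary $m$ and $n$. It carries out the suggestion of [7] without classifying singularities.

2. We determine the error of the reformulation to first order and characterize when it is exact (Theorem 3.3). A polynomial multiplier of degree $m$ makes it generically exact (Corollary 3.1). The penalized form works with the same orders of $c_1,c_2$ as in the strongly convex case (Theorem 3.4).

Like [12], and unlike [7, 8], we assume the linear independence constraint qualification (LICQ). Table 1 summarizes the comparison.

**Table 1.** Closest earlier results.

| | $m$ | Lower level | LICQ assumed | Conclusion |
|---|---|---|---|---|
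| [12] | any | strongly convex | yes | reformulation is exact |
| [7, 8] | 1 | generic nonconvex | no | local structure, partial calmness |
| [1] | any | generic KKT system | no | regularity of the relaxation |
| **This paper** | any | generic nonconvex | yes | regularity at solutions, error of the reformulation |

### 1.2 Notation

We write $[\cdot]_+$ for the componentwise positive part and $H_J$ for the subvector indexed by $J$. The Lagrangian is $G+\langle\lambda,H\rangle$.

The critical cone at a KKT point consists of the directions $d$ with $\langle\nabla_yH_i,d\rangle\le0$ for active $i$, with equality when $\lambda_i>0$. The second-order sufficient condition (SOSC) requires the Hessian of the Lagrangian in $y$ to be positive on the nonzero vectors of this cone. Strict complementarity means that $\lambda_i>0$ for every active $i$.

Empty matrices count as positive definite. The constants $c,C>0$ depend on the instance and may change from line to line.

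## 2 Augmented value function-based reformulation

### 2.1 Augmented Lagrangian reformulation

For $\gamma,\gamma_2>0$, define
$$\mathcal A_\gamma(x,y,z)=\frac1{2\gamma}\sum_{i=1}^p\Big([\gamma z_i+H_i(x,y)]_+^2-\gamma^2z_i^2\Big),$$
$$D_\gamma(x,z)=\min_{w\in Y}\{G(x,w)+\mathcal A_\gamma(x,w,z)\},\qquad E(x,z)=\max_{\lambda\ge0}\Big\{D_\gamma(x,\lambda)-\frac{\gamma_2}2\|\lambda-z\|^2\Big\}.$$
Our $\gamma$ is $\gamma_1$ in [12], and we include the term $-\gamma^2z_i^2$ as the proofs there do. The reformulation is
$$V_\gamma=\inf_{x\in X,\ y\in Y,\ z\ge0}F(x,y)\quad\text{s.t.}\quad G(x,y)\le E(x,z),\quad H(x,y)\le0.\tag{2.1}$$

### 2.2 Penalized form and polynomial multipliers

The algorithms of [12] work with the penalized objective
$$\Psi(x,y,z)=F(x,y)+c_1\big(G(x,y)-E(x,z)\big)+\frac{c_2}2\|[H(x,y)]_+\|^2,\tag{2.2}$$
which we minimize over $X\times Y\times\mathbb R^p_+$.

We also consider a multiplier that depends on the lower-level variable, an idea used in polynomial optimization [9]. Let $\mathbf z:\mathbb R^n\to\mathbb R^p$ range over polynomial maps of degree at most $m$. The modified reformulation is
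$$\inf_{x\in X,\ y\in\mathcal Y(x),\ \mathbf z}F(x,y)\quad\text{s.t.}\quad G(x,y)\le\min_{w\in Y}\{G(x,w)+\mathcal A_\gamma(x,w,\mathbf z(w))\}.\tag{2.3}$$

## 3 Theoretical analysis

### 3.1 Basic assumptions

The following assumptions hold throughout.

**Assumption 3.1 (Smoothness).** The functions $F,G,H$ are of class $C^\infty$.

**Assumption 3.2 (Compactness).** The set $X$ is a compact convex polytope. For each $x\in X$, the set $\mathcal Y(x)$ is nonempty and lies in the interior of $Y$.

**Assumption 3.3 (LICQ).** For $x\in X$ and $y\in\mathcal Y(x)$, the gradients $\nabla_yH_i(x,y)$ of the active constraints are linearly independent.

To define genericity, fix any such data and perturb the objectives to
$$F(x,y)+\langle a,(x,y)\rangle,\qquad G(x,y)+P(y),\tag{3.1}$$
where $a\in\mathbb R^{m+n}$ and $P$ is a polynomial of degree at most $4m+7$. A property is **generic** if it holds for Lebesgue-almost every $P$ and, given $P$, for almost every $a$. The constraints are not perturbed.

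### 3.2 Regularity of generic solutions

Let $(\bar x,y_0)$ be a local solution of (1.2), and suppose that $S(\bar x)=\{y_0,\dots,y_k\}$ is finite. Let $I_j$ and $\lambda_j$ be the active set and the multiplier at $y_j$, and put
$$K=\{i\in I_0:\lambda_{0,i}=0\}.$$
Let $L$ be the linear space parallel to the smallest face of $X$ containing $\bar x$.

If $y_j$ satisfies SOSC, the implicit function theorem applies to the KKT equations with the constraints in $I_j$ held as equalities. It gives smooth maps $y_j(x)$ and $\lambda_j(x)$ near $\bar x$, with $\lambda_j(x)$ zero outside $I_j$. We put $v_j(x)=G(x,y_j(x))$.

**Definition 3.1.** The local solution $(\bar x,y_0)$ is **regular** if $S(\bar x)$ is finite and the following conditions hold.

- **(R1)** Every $y_j$ satisfies SOSC, and strict complementarity holds for $j\ge1$. At $y_0$, the Hessian of the Lagrangian is a nondegenerate form on $\ker\nabla_yH_J$ whenever $I_0\setminus K\subseteq J\subseteq I_0$.
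- **(R2)** The differentials at $\bar x$ of $\lambda_{0,i}(x)$, $i\in K$, and of $v_j(x)-v_0(x)$, $1\le j\le k$, are linearly independent on $L$. In particular, $k+|K|\le m$.
- **(R3)** There are $\eta_i\ge0$ and $\pi_j>0$ such that, at $\bar x$ and on $L$,
$$d\big[F(x,y_0(x))\big]=\sum_{i\in K}\eta_i\,d\lambda_{0,i}+\sum_{j=1}^k\pi_j\,d(v_j-v_0).$$

By (R2), the $\pi_j$ are unique. They are the multipliers of the ties, as in [11].

**Theorem 3.1.** Generically, every local solution of (1.2) is regular, and the global solution is unique.

The proof is in Appendix B. Its main step is a multiplier rule that involves lower-level conditions of order at most two, however degenerate $y_0$ is. A singular Hessian at a minimizer forces the cubic term to vanish on its kernel. This additional equation carries no multiplier, so a dimension count excludes it.

**Theorem 3.2.** Let $(\bar x,y_0)$ be a regular local solution. There is $C$ such that, for every $\epsilon\in(0,1)$,
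$$F(x,y)\ge F(\bar x,y_0)+(1-\epsilon)\sum_{j=1}^k\pi_j[v_j(x)-G(x,y)]_+-C\sqrt{G(x,y)-v(x)}\tag{3.2}$$
for all $x\in X$ and $y\in\mathcal Y(x)$ with $(x,y)$ sufficiently close to $(\bar x,y_0)$.

**Remark 3.1.** Inequality (3.2) takes the place of the uniform quadratic growth used in [12, 14]. That condition can fail for all small perturbations of a problem, as Section 4.1 shows.

### 3.3 Equivalence of reformulations

Without convexity, (2.1) can only lose feasible points.

**Lemma 3.1.** We have $E(x,z)\le v(x)$. A pair $(x,y)$ with $y\in\mathcal Y(x)$ extends to a feasible point of (2.1) if and only if $G(x,y)\le D_\gamma(x,z)$ for some $z\ge0$. In that case $y\in S(x)$, and this $z$ is the KKT multiplier of every point of $S(x)$. Moreover, $V_\gamma$ is at least $V$, is nondecreasing in $\gamma$, and does not depend on $\gamma_2$.

The hypothesis of the next theorem is generic by Theorem 3.1.

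**Theorem 3.3.** Suppose that (1.2) has a unique global solution $(\bar x,y_0)$ and that it is regular. Then, as $\gamma\downarrow0$,
$$V_\gamma=V+\frac\gamma2\sum_{j=1}^k\pi_j\|\lambda_j-\lambda_0\|^2+o(\gamma).\tag{3.3}$$

1. If $\lambda_0=\dots=\lambda_k$, and in particular if $k=0$, then for all small $\gamma$ we have $V_\gamma=V$, and $(\bar x,y_0)$ is the unique optimal pair of (2.1).
2. Otherwise, $V_\gamma>V$ for every $\gamma>0$.

To first order, the reformulation requires the chosen response to beat the $j$-th competing response by the margin $\frac\gamma2\|\lambda_j-\lambda_0\|^2$. The upper level pays $\pi_j$ per unit of that margin.

**Corollary 3.1.** Under the hypothesis of Theorem 3.3, problem (2.3) has value $V$ and unique optimal pair $(\bar x,y_0)$ for all small $\gamma$.

**Theorem 3.4.** Under the hypothesis of Theorem 3.3, there is $C$ such that
$$-C\Big(\frac1{c_1}+\frac{c_1^2}{c_2}\Big)\le\inf\Psi-V\le C\gamma$$
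for all small $\gamma$, all $c_1\ge1$ and all $c_2,\gamma_2>0$. With $\gamma=\epsilon$, $c_1=\epsilon^{-1}$ and $c_2=\epsilon^{-3}$, every $O(\epsilon)$-minimizer of $\Psi$ satisfies
$$|F-V|=O(\epsilon),\qquad|G-v|=O(\epsilon^2),\qquad\|[H]_+\|=O(\epsilon^2).$$

Lemma 3.1 is proved in Appendix A. Theorems 3.2–3.4 and Corollary 3.1 are proved in Appendix C.

**Remark 3.2.** These are the orders of $c_1$ and $c_2$ in [12, Theorems 3.1 and 3.2]. The stochastic version there replaces $E$ by an estimator. A uniform bias of $O(\epsilon^2)$ changes the expected objective by $O(\epsilon)$, so the last assertion of Theorem 3.4 still holds.

## 4 Examples

### 4.1 A linear error that survives perturbation

Take $X=[-1,1]$, $Y=[-2,2]$ and
$$H=(y-1,\,-y-1),\qquad G=-y^2-xy,\qquad F=x-y.$$
The solution is $(0,1)$, where $y_0=1$ ties with $y_1=-1$. Here $\lambda_0=(2,0)$, $\lambda_1=(0,2)$, $v_1-v_0=2x$ and $\pi_1=\frac12$. Hence $V_\gamma=-1+2\gamma+o(\gamma)$.

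Under a $C^2$-small perturbation of $F$ and $G$, the lower level remains strictly concave and $v_1-v_0$ keeps a simple zero. The solution stays at that tie, so the error remains of order $\gamma$. Just to the left of the tie, $y=1$ has an arbitrarily small value gap but lies at distance $2$ from $S(x)$. Thus uniform quadratic growth fails.

### 4.2 Genericity is needed

Keep $X,Y,H$ and take $G=-y^2+x^2y$ and $F=-y$. The response $y=1$ is optimal only at $x=0$. There it ties with $y=-1$, which has a different multiplier. Lemma 3.1 gives $V_\gamma\ge1$ for every $\gamma$, whereas $V=-1$.

### 4.3 Regularity at every $x$ is not generic

Let $X=[-1,1]^2$ and $Y=[-2,2]^2$, and write $y=(u,t)$. Take the constraints $-\frac12\le u\le\frac12$ and $0\le t\le1$, with
$$G=u^4+x_1u^2+x_2u+(1+u)t.$$
At $x=0$, the unique solution is $y=0$, and SOSC fails. With the KKT multiplier, the augmented Lagrangian near $0$ equals $u^4+ut+t^2/(2\gamma)$, whose Hessian is indefinite. So (2.1) excludes $x=0$ for every $\gamma$, even though there is no tie.

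This persists under $C^4$-small perturbations of $G$. The system $G_u=G_{uu}=G_{uuu}=0$ on $t=0$ has a nonsingular Jacobian in $(x_1,x_2,u)$, and $G_{uuuu}$, $G_t$ and $G_{ut}$ remain positive. By Theorem 3.1, such a point is generically not a local solution of (1.2).

## 5 Conclusion

Under LICQ, the solutions of a generic bilevel problem avoid failures of the lower-level second-order condition in every dimension. They need not avoid ties. Generically, ties between responses with different multipliers are the only obstruction to exactness of the augmented Lagrangian reformulation, and (3.3) gives their cost.

These results concern the formulation. Evaluating $E$ for a nonconvex lower level is a global optimization problem, and we claim no complexity bound. We also leave open what happens without LICQ.

## Appendix A. Preliminaries

### A.1 Properties of the augmented Lagrangian function

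Coordinatewise minimization gives, for every $z\in\mathbb R^p$,
$$\mathcal A_\gamma(x,y,z)=\min_{b\ge H(x,y)}\Big\{\langle z,b\rangle+\frac{\|b\|^2}{2\gamma}\Big\}.\tag{A.1}$$
Hence $\mathcal A_\gamma$ is nonincreasing in $\gamma$, and $\mathcal A_\gamma\le0$ on $\mathcal Y(x)$. For $\gamma<\bar\gamma$ and any $\lambda$, Young's inequality applied to $\langle z-\lambda,b\rangle$ gives
$$\mathcal A_\gamma(x,y,z)\ge\mathcal A_{\bar\gamma}(x,y,\lambda)-\frac{\gamma\|z-\lambda\|^2}{2(1-\gamma/\bar\gamma)}.\tag{A.2}$$
Taking $\bar\gamma=2\gamma$ and $\lambda=0$ yields
$$\mathcal A_\gamma(x,y,z)\ge\frac{\|[H(x,y)]_+\|^2}{4\gamma}-\gamma\|z\|^2.\tag{A.3}$$

*Proof of Lemma 3.1.* By (A.1), $D_\gamma\le v$. So the maximum defining $E(x,z)$ is attained at some $\lambda$, and
$$D_\gamma(x,z)\le E(x,z)\le D_\gamma(x,\lambda)\le v(x).$$
Together with monotonicity in $\gamma$, this proves everything except the claim about multipliers.

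Suppose that $G(x,y)\le D_\gamma(x,z)$, so that $D_\gamma(x,z)=v(x)$. Every $w\in S(x)$ then minimizes $G+\mathcal A_\gamma$ and satisfies $\mathcal A_\gamma(x,w,z)=0$. Each summand of $\mathcal A_\gamma$ is nonpositive, so $[\gamma z_i+H_i]_+=\gamma z_i$ for all $i$. This is complementarity. Since $w$ is interior to $Y$, differentiation gives $\nabla_yG+\sum_iz_i\nabla_yH_i=0$. ∎

### A.2 Local coordinates

Consider a feasible $(x,y)$ with active set $I$. By LICQ, we can complete $t=-H_I(x,y)$ by some coordinates $u$ of $y$ to a smooth chart $(x,u,t)$. We shrink its domain so that $y\in\operatorname{int}Y$ and all other constraints are strict. In the chart, feasibility means $t\ge0$. For each $I$, fix countably many such charts covering the feasible points with active set $I$.

Subscripts on $G$ denote derivatives in a chart. At a local minimizer with $t=0$, we have $G_u=0$, $G_{uu}\succeq0$ and $\lambda_I=G_t\ge0$. If $K$ indexes the zero components of $G_t$, the critical cone is
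$$\mathcal C=\{\Delta:\Delta_K\ge0,\ \Delta_{I\setminus K}=0\},$$
where index sets refer to the $t$-components. The forms in (R1) are represented by the Hessians of $G$ in the variables $(u,t_{K'})$, for $K'\subseteq K$.

Replacing $t$ by $[t]_+$ near the feasible set, and using compactness away from it, gives
$$\operatorname{dist}(y,\mathcal Y(x))\le C\|[H(x,y)]_+\|\qquad\text{on }X\times Y.\tag{A.4}$$
It follows that $v$ is continuous and the graph of $S$ is compact.

## Appendix B. Analysis of generic solutions

Fix a face of $X$ with direction space $L$, and put $\ell=\dim L$. Fix also $k+1$ charts, with $n_j=\dim u_j$. Let $\Omega$ be the set of configurations $(x,u_0,\dots,u_k)$ such that $x$ lies in the relative interior of the face and the chart points $(x,u_j,0)$ represent distinct points $y$. It is a manifold of dimension $\ell+\sum_jn_j$. A superscript $j$ denotes evaluation at the $j$-th point in its chart.

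### B.1 A multiplier rule

**Lemma B.1.** Let $(\bar x,y_0)$ be a local solution with $S(\bar x)=\{y_0,\dots,y_k\}$. At the corresponding configuration,
$$\alpha\,dF^0=\langle\nu,dG^0_u\rangle+\langle\eta,dG^0_{t_K}\rangle+\langle W,dG^0_{uu}\rangle+\sum_{j=1}^k\pi_j\,d(G^j-G^0)\tag{B.1}$$
for some $(\alpha,\nu,\eta,W,\pi)\ne0$ with $\alpha,\eta,\pi\ge0$, $W\succeq0$ and $G^0_{uu}W=0$.

*Proof.* For $j\ge1$, all terms have zero derivative in $u_j$, because $G^j_u=0$. So we work in the variables $(x,u_0)$. If $dG^0_u$ is not onto, a nonzero $\nu$ alone satisfies (B.1).

Suppose that $dG^0_u$ is onto and that no multipliers exist. A subspace that misses an open convex cone is annihilated by a nonzero element of the dual cone. Hence there is a direction in $\ker dG^0_u$ along which
$$\dot F^0<0,\qquad\dot G^0_{t_K}>0,\qquad\dot G^0_{uu}\succ0\ \text{ on }\ker G^0_{uu},\qquad\dot G^j>\dot G^0\quad(j\ge1).$$
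Choose a smooth curve $(x_s,u_s)$ with this tangent on which $G^0_u=0$. We show that $(u_s,0)\in S(x_s)$ for small $s>0$. Since $\dot F^0<0$, this contradicts local optimality.

*Points near $y_0$.* Put
$$\phi_s(\Delta)=G(x_s,u_s+\Delta_u,\Delta_t)-G(x_s,u_s,0).$$
Then $\phi_0\ge0$ when $\Delta_t\ge0$. Choose $M$ so large that
$$MG^0_t+\dot G^0_t>0,\qquad MG^0_{uu}+\dot G^0_{uu}\succ0.$$
The function $f_s=M\phi_0+\partial_s\phi_s$ and its gradient in $\Delta_u$ vanish at $\Delta=0$ for every $s$. Taylor's formula therefore gives, for small $s$ and small $\Delta$ with $\Delta_t\ge0$,
$$f_s(\Delta)\ge c\big(\|\Delta_t\|+\|\Delta_u\|^2\big)-C\big(\|\Delta_t\|\|\Delta\|+\|\Delta_u\|^3\big)\ge0.$$
For small $s\le1/M$, it follows that
$$\phi_s=(1-sM)\phi_0+\int_0^sf_\sigma\,d\sigma\ge0$$
on a feasible neighborhood that does not depend on $s$.

*Points near $y_j$, $j\ge1$.* Fix $(u,t)$ with $t\ge0$ in the $j$-th chart. The difference between $G(x_s,u,t)$ and the value at $(x_s,u_s,0)$ is nonnegative at $s=0$. Its derivative in $s$ is positive, uniformly for $(u,t)$ near $y_j$ and small $s$. So the difference stays nonnegative.

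*Other points.* Suppose that strictly better feasible points exist along a sequence $s\downarrow0$. By compactness they accumulate in $S(\bar x)$, which the two previous cases exclude. ∎

### B.2 Transversality

We use three standard facts.

- If a smooth map $\Omega\times\mathbb R^N\to\mathbb J$ is a submersion and $Z\subset\mathbb J$ is a submanifold, then the section at almost every parameter in $\mathbb R^N$ is transversal to $Z$. The preimage of $Z$ under such a section is empty or is a manifold of the same codimension [3].
- A smooth image in $\mathbb R^N$ of a manifold of dimension less than $N$ has measure zero [3].
- A semialgebraic subset with empty interior in a semialgebraic manifold is a finite union of manifolds of smaller dimension [2].

Let $k\le m+1$. Let $\mathbb J$ be the space of Taylor coefficients in $(u,t)$, of order at most three, at $k+1$ points. The coefficients of $G+P$ define a map $j_P:\Omega\to\mathbb J$.

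For each configuration, this map is affine and onto as a function of $P$. To see this, fix $j$ and choose affine functions $l_i$, $i\ne j$, with $l_i(y_i)=0$ and $l_i(y_j)=1$. Let $q$ have degree at most three. The polynomials $q\prod_{i\ne j}l_i^4$ realize every third-order Taylor polynomial at $y_j$, and their third-order Taylor polynomials at the other points are zero. Their degree is at most $4k+3\le4m+7$.

For $K\subseteq I_0$ and $0\le r\le n_0$, define $\Sigma\subset\mathbb J$ by
$$G^j_u=0\ \ (0\le j\le k),\qquad G^0=\dots=G^k,\qquad G^0_{t_K}=0,\qquad\dim\ker G^0_{uu}=r.$$
The symmetric matrices of corank $r$ form a manifold of codimension $r(r+1)/2$, whose normal space at $A$ is $\{W=W^\top:AW=0\}$. So $\Sigma$ is a manifold of codimension $\sum_jn_j+\chi$, where
$$\chi=k+|K|+r(r+1)/2.$$

Let $\Sigma'\subset\Sigma$ be the subset on which at least one of the following holds:

- **(a)** $r\ge1$, and the cubic form $G^0_{uuu}$ vanishes on $\ker G^0_{uu}$.
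- **(b)** $r=0$, and the Hessian at point $0$ in $(u,t_{K'})$ is singular for some $K'\subseteq K$.
- **(c)** For some $j\ge1$, the matrix $G^j_{uu}$ is singular or a component of $G^j_t$ is zero.

Each condition is semialgebraic and can be destroyed by an arbitrarily small change within $\Sigma$. Thus $\Sigma'$ is a finite union of manifolds of dimension less than $\dim\Sigma$.

There are countably many choices of the face, $k$, the charts, $K$ and $r$. So for almost every $P$, the maps $j_P$ are transversal to every $\Sigma$ and to all the pieces of every $\Sigma'$. For such $P$, the preimages, when nonempty, satisfy
$$\dim j_P^{-1}(\Sigma)=\ell-\chi,\qquad\dim j_P^{-1}(\Sigma')\le\ell-\chi-1.\tag{B.2}$$

### B.3 Proof of Theorem 3.1

Fix such a $P$ and absorb it into $G$. For $k=m+1$ we have $\chi>\ell$, so the preimages are empty. Hence $|S(x)|\le m+1$ for every $x\in X$.

Let $(\bar x,y_0)$ be a local solution for some $a$. Its configuration lies in one of the sets $j_P^{-1}(\Sigma)$, and Lemma B.1 applies. If $\alpha=0$, then $(\nu,\eta,W,\pi)$ defines a nonzero normal to $\Sigma$ that annihilates the range of $dj_P$. This contradicts transversality, so we may take $\alpha=1$.

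We now count the vectors $a$ for which (B.1) can hold. At a given configuration, the multipliers $(\nu,\eta,W,\pi)$ lie in a linear space of dimension $n_0+\chi$. Given these multipliers, (B.1) prescribes $a$ on the tangent space of the manifold parametrized by $(x,u_0)$. This leaves an affine space of dimension $m+n-\ell-n_0$ for $a$. Both spaces vary smoothly with the configuration. By (B.2), the total dimension is
$$(\ell-\chi)+(n_0+\chi)+(m+n-\ell-n_0)=m+n.$$
The dimension drops by at least one if the configuration lies in $j_P^{-1}(\Sigma')$ or if some $\pi_j=0$. For almost every $a$, therefore, neither event occurs at any local solution. Fix such an $a$.

*Condition (R1).* For $e\in\ker G^0_{uu}$, the function $s\mapsto G(\bar x,u_0+se,0)$ has a local minimum and zero second derivative at $s=0$. Its third derivative must vanish too. Since (a) is excluded, $r=0$. Exclusion of (b) gives the nondegeneracy in (R1). Exclusion of (c) gives SOSC and strict complementarity for $j\ge1$.

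At $y_0$, the Hessian form is nonnegative on $\mathcal C$. Suppose that it vanishes at some nonzero $\Delta\in\mathcal C$, and let $K'=\{i\in K:\Delta_i>0\}$. Then $\Delta$ is an unconstrained local minimizer of the form in the variables $(u,t_{K'})$. So it lies in the kernel of that Hessian, which is nonsingular. This contradiction proves SOSC at $y_0$.

*Conditions (R2) and (R3).* By transversality, the differentials of $G^0_u$, $G^0_{t_K}$ and the differences $G^j-G^0$ are linearly independent. They involve only $dx$ and $du_0$. Restrict them, together with (B.1), to $\ker dG^0_u$, which is the tangent space to the graph of $y_0(x)$ over the face. There $dG^j=dv_j$ and $dG^0_{t_K}=d\lambda_{0,K}$. Since $W=0$ and every $\pi_j>0$, we obtain (R2) and (R3).

*Uniqueness.* The optimal value is a finite concave function of $a$, and each global solution is a supergradient of it. Such a function is differentiable almost everywhere, so the solution is unique for almost every $a$. ∎

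## Appendix C. Analysis of the reformulation

Throughout this appendix, $(\bar x,y_0)$ is a regular local solution. By (R1), for $j\ge1$ and $x$ near $\bar x$, the point $y_j(x)$ minimizes $G(x,\cdot)$ over the feasible points in a fixed neighborhood of $y_j$.

### C.1 Proof of Theorem 3.2

We move a nearly optimal response to an exactly optimal one and track the change in $F$. Work in the chart at $y_0$, identify $y$ with $(u,t)$, and put $I_+=I_0\setminus K$. Define
$$\Theta(x,y)=\big(t,\ G_u,\ G_{t_K},\ v_1(x)-G,\ \dots,\ v_k(x)-G\big).$$
The first two blocks have an invertible derivative in $y$, and locally they vanish exactly when $y=y_0(x)$. So (R2) says that $d\Theta$ is onto on $L\times\mathbb R^n$. Condition (R3) says that $dF=\langle\omega,d\Theta\rangle$ on this space, for a vector $\omega$ whose last $k$ entries are the $\pi_j$.

By the implicit function theorem, for $(x,y)$ near the solution and small $\theta$, there is $(x',y')$ with $x'-x\in L$ and
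$$\begin{gathered}\Theta(x',y')=\Theta(x,y)+\theta,\qquad\|(x',y')-(x,y)\|\le C\|\theta\|,\\ F(x',y')=F(x,y)+\langle\omega,\theta\rangle+o(\|\theta\|).\end{gathered}\tag{C.1}$$
The remainder is understood as $(x,y,\theta)\to(\bar x,y_0,0)$. If $x\in X$, then $x'\in X$, because $X$ is a polytope.

Choose $\mu\in(0,1/9]$ and a small connected neighborhood of the solution on which none of the Hessians in $(u,t_{K'})$, $K'\subseteq K$, has an eigenvalue in $[-3\mu,3\mu]$. Let $(x,\tilde y)$ be the point at which (3.2) is to be proved, and put $\delta=G(x,\tilde y)-v(x)$. Note that $\delta\to0$ as this point approaches the solution.

*Step 1: a proximal step.* Let $y$ minimize $G(x,\cdot)+\mu\|\cdot-\tilde y\|^2$ over the feasible part of a fixed small closed ball about $y_0$. Then $\|y-\tilde y\|\le\sqrt{\delta/\mu}$ and $G(x,y)\le G(x,\tilde y)$.

Put $\phi(\Delta)=G(x,y+\Delta)-G(x,y)$. For feasible $y+\Delta$ in the ball,
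$$\phi(\Delta)\ge-\min\big\{\delta,\ \mu\|\Delta\|^2+2\sqrt{\mu\delta}\,\|\Delta\|\big\}\ge-\sqrt\delta\,\|\Delta\|.\tag{C.2}$$

Call $u$ and the coordinates with $t_i>0$ *free*. By (C.2), the gradient of $G$ in the free coordinates has norm at most $\sqrt\delta$, and every $G_{t_i}$ is at least $-\sqrt\delta$. Since $G_{t_i}\ge c$ for $i\in I_+$, no index in $I_+$ is free. Let $N=\{i\in K:t_i=0\}$.

By minimality, the Hessian of $G$ in the free coordinates is at least $-2\mu I$ at $(x,y)$. By the choice of $\mu$, it is therefore at least $3\mu I$ throughout the neighborhood.

*Step 2: moving the upper-level variable.* Put $g_j=v_j(x)-G(x,y)$, so that $g_j\ge-\delta$. Define
$$\kappa=C_1\sqrt\delta+\epsilon\sum_j[g_j]_+,$$
where $C_1\ge1$ will be chosen independently of $\epsilon$. Use (C.1) to find $(x',y')$ such that:

- $t$ is unchanged;
- the gradient of $G$ in the free coordinates is zero;
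- $G_{t_i}$ has increased by $\kappa$ for each $i\in N$;
- $v_j(x')=G(x',y')$ for all $j\ge1$.

The point moves by $O(\kappa/\epsilon)$. Sufficiently close to the solution, the remainder in (C.1) is at most $\kappa$, so
$$F(x',y')\le F(x,y)-\sum_j\pi_jg_j+C\kappa,\tag{C.3}$$
with $C$ independent of $\epsilon$.

*Step 3: the new response is optimal.* Put $\psi(\Delta)=G(x',y'+\Delta)-G(x',y')$. Since $t$ is unchanged, the same small increments $\Delta$ are feasible at $y$ and at $y'$. At $(x',y')$ we have $G_{t_N}\ge0$ and $G_{t_{I_+}}\ge c$. Taylor's formula and Step 1 give, for small feasible $\Delta$,
$$\psi(\Delta)\ge c\|\Delta_{I_+}\|+c\|\Delta\|^2-C\|\Delta_N\|^2.$$
Hence $\psi(\Delta)<0$ is possible only if
$$\|\Delta_N\|\ge c_0\|\Delta\|\qquad\text{and}\qquad\|\Delta_{I_+}\|\le C\|\Delta\|^2,$$
where $c_0\in(0,1]$ does not depend on $C_1$ or $\epsilon$.

For such $\Delta$, compare $\psi$ with $\phi$. The gradient has changed by at most $\sqrt\delta$ in the free coordinates, by $\kappa$ in each coordinate of $N$, and by $O(\kappa/\epsilon)$ on $I_+$. The Hessian has changed by $O(\kappa/\epsilon)$. Using (C.2) and $\Delta_N\ge0$, we get
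$$\psi(\Delta)\ge\big(c_0\kappa-2\sqrt\delta\big)\|\Delta\|-C\frac\kappa\epsilon\|\Delta\|^2.$$
Take $C_1=4/c_0$. Then $\psi(\Delta)\ge0$ for all feasible $\Delta$ with $\|\Delta\|\le c\epsilon$.

If $(x,\tilde y)$ is close enough to the solution, every point of $S(x')$ lies in this ball about $y'$ or near some $y_j$ with $j\ge1$. Since $v_j(x')=G(x',y')$, it follows that $y'\in S(x')$.

*Step 4: conclusion.* Local optimality gives $F(x',y')\ge F(\bar x,y_0)$. Combine this with (C.3), with $g_j\ge[g_j]_+-\delta$, and with $\|y-\tilde y\|\le C\sqrt\delta$. The result is
$$F(x,\tilde y)\ge F(\bar x,y_0)+\sum_j(\pi_j-C\epsilon)[g_j]_+-C\sqrt\delta.$$
Finally, $g_j\ge v_j(x)-G(x,\tilde y)$ and $\pi_j>0$. Rescaling $\epsilon$ proves (3.2). ∎

### C.2 Expansion of the dual function

**Lemma C.1.** There are $\bar\gamma,c>0$ and neighborhoods $U_j$ of $y_j$ with the following property. If $x$ is near $\bar x$ and $\lambda_{0,K}(x)=0$, then
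$$G(x,w)+\mathcal A_{\bar\gamma}(x,w,\lambda_j(x))\ge v_j(x)+c\|w-y_j(x)\|^2\qquad(w\in U_j,\ 0\le j\le k).$$

*Proof.* This is the classical argument [13], made uniform in $x$. Let $Q_j$ be the Hessian form of $G$ in the chart at $y_j$, and let $\mathcal C_j$ be the critical cone. By SOSC and compactness of the unit sphere, we can fix $\bar\gamma$ such that
$$Q_j(\Delta)+\bar\gamma^{-1}\operatorname{dist}^2(\Delta,\mathcal C_j)\ge c\|\Delta\|^2\quad\text{for all }\Delta.$$
The vector $\lambda_j(x)$ has the same zero components as $\lambda_j$. So for $w=y_j(x)+\Delta$ in the chart, with $\Delta$ small,
$$\mathcal A_{\bar\gamma}(x,w,\lambda_j(x))=-\langle G_t(x,y_j(x)),\Delta_t\rangle+\frac1{2\bar\gamma}\operatorname{dist}^2(\Delta,\mathcal C_j).$$
Adding the Taylor expansion of $G$ cancels the linear term. The remainder is $o(\|\Delta\|^2)$ as $(x,\Delta)\to(\bar x,0)$. ∎

**Lemma C.2.** Let $z$ range over a bounded set. For $x\in X$ near $\bar x$ and small $\gamma$,
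$$D_\gamma(x,z)\le v_j(x)-\frac\gamma2\|\lambda_j(x)-z\|^2+O(\gamma^2)\qquad(0\le j\le k).\tag{C.4}$$
If also $\lambda_{0,K}(x)=0$, then
$$D_\gamma(x,z)\ge\min_{0\le j\le k}\Big\{v_j(x)-\frac{\gamma\|\lambda_j(x)-z\|^2}{2(1-\gamma/\bar\gamma)}\Big\}.\tag{C.5}$$

*Proof.* Put $b=\gamma(\lambda_j(x)-z)$. Let $w$ have the same $u$-coordinate as $y_j(x)$, with $t=-b_{I_j}$. For small $\gamma$ we have $w\in Y$, $H(x,w)\le b$ and
$$G(x,w)=v_j(x)-\langle\lambda_j(x),b\rangle+O(\gamma^2).$$
Substituting this $b$ into (A.1) proves (C.4).

By (A.3) and $D_\gamma\le v$, the minimizers defining $D_\gamma(x,z)$ accumulate only in $S(\bar x)$ as $(x,\gamma)\to(\bar x,0)$. They therefore lie in $\bigcup_jU_j$. Now (A.2) and Lemma C.1 give (C.5). ∎

### C.3 Proof of Theorem 3.3

Write $\beta_j=\frac12\|\lambda_j-\lambda_0\|^2$.

*Upper bound.* Fix $\epsilon>0$. By (R2), for small $\gamma$ there is $x\in X$ with $x-\bar x\in L$, $\|x-\bar x\|=O(\gamma)$ and
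$$\lambda_{0,K}(x)=0,\qquad v_j(x)-v_0(x)=\gamma(\beta_j+\epsilon)\quad(j\ge1).$$
Take $y=y_0(x)$ and $z=\lambda_0(x)\ge0$. For small $\gamma$, (C.5) gives $D_\gamma(x,z)\ge v_0(x)=G(x,y)$. So the point is feasible for (2.1), and (R3) yields
$$V_\gamma\le V+\gamma\sum_j\pi_j(\beta_j+\epsilon)+o(\gamma).$$

*Lower bound.* Choose a feasible pair $(x,y)$ of (2.1) with $F(x,y)\le V_\gamma+\gamma^2$. By Lemma 3.1, $y\in S(x)$, and $G(x,y)\le D_\gamma(x,z)$ for its KKT multiplier $z$. The upper bound, compactness and uniqueness imply $(x,y)\to(\bar x,y_0)$. LICQ then gives $z\to\lambda_0$. By (C.4),
$$v_j(x)-G(x,y)\ge\gamma\beta_j-o(\gamma).$$
Theorem 3.2, with $G(x,y)=v(x)$, now gives
$$V_\gamma\ge V+(1-\epsilon)\gamma\sum_j\pi_j\beta_j-o(\gamma).$$
Letting $\epsilon\downarrow0$ in both bounds proves (3.3).

*Exactness.* If all the multipliers agree, (C.5) gives $D_\gamma(\bar x,\lambda_0)\ge v(\bar x)$ for small $\gamma$. So $(\bar x,y_0)$ is feasible for (2.1), and part 1 follows from Lemma 3.1. Otherwise, (3.3) gives $V_\gamma>V$ for small $\gamma$, and monotonicity extends this to all $\gamma$. ∎

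### C.4 Proof of Corollary 3.1

By (A.1), the minimum in (2.3) is at most $v(x)$. Hence every feasible pair satisfies $y\in S(x)$.

Since $k\le m$, there is a polynomial map $\mathbf z$ of degree at most $m$ with $\mathbf z(y_j)=\lambda_j$ for all $j$. It is bounded on $Y$. So by (A.3), the inner minimizers at $x=\bar x$ lie in $\bigcup_jU_j$ for small $\gamma$. On $U_j$, Lemma C.1 and (A.2) give
$$G(\bar x,w)+\mathcal A_\gamma(\bar x,w,\mathbf z(w))\ge v(\bar x)+(c-C\gamma)\|w-y_j\|^2\ge v(\bar x).$$
Thus $(\bar x,y_0,\mathbf z)$ is feasible for (2.3). ∎

### C.5 Proof of Theorem 3.4

On the feasible set of (2.1) we have $\Psi\le F$. Hence $\inf\Psi\le V_\gamma\le V+C\gamma$.

For the lower bound, we first show that
$$F(x,y)\ge V-C\sqrt{G(x,y)-v(x)}\qquad(x\in X,\ y\in\mathcal Y(x)).\tag{C.6}$$
In an open neighborhood of the solution, this follows from Theorem 3.2. Outside it, the points with $F\le V$ form a compact set. By uniqueness, $G-v$ is positive on that set, so (C.6) holds after enlarging $C$.

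Now take any $(x,y,z)$ and put $h=\|[H(x,y)]_+\|$. By (A.4), there is $\tilde y\in\mathcal Y(x)$ within distance $Ch$ of $y$. Let $\delta=G(x,\tilde y)-v(x)$. Using $E\le v$ and (C.6), we obtain
$$\Psi(x,y,z)\ge V+\big(c_1\delta-C\sqrt\delta\big)+\Big(\frac{c_2}2h^2-Cc_1h\Big).$$
Minimizing the two brackets proves the lower bound.

For the stated parameters, each bracket is at least $-C\epsilon$. At an $O(\epsilon)$-minimizer, their sum is at most $C\epsilon$. Hence $\delta=O(\epsilon^2)$ and $h=O(\epsilon^2)$, which gives $|G-v|=O(\epsilon^2)$. Finally, (C.6) gives $F\ge V-O(\epsilon)$, while
$$F\le\Psi-c_1(G-v)\le V+O(\epsilon).\qquad∎$$
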